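# Sharing QoE Feedback Among Parallel Bandit Engines: Convergence in Tower Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile app may contain several deep neural networks (DNNs), while its users give one quality-of-experience (QoE) rating to the whole app. Lu, Yang, Xu and Ren suggested running one upper-confidence-bound (UCB) selection engine per DNN and passing the same rating to every engine. We determine what this design learns, and how long it takes, for tabular engines with immediate feedback. Identical engines can stay in lockstep forever. We prove that almost every choice of exploration constants removes the problem. For any number of engines and any QoE function without ties, play almost surely settles on a pure Nash equilibrium, with an exact logarithmic regret constant relative to that equilibrium. The wait, however, can be non-elementary. For $n$ engines with two models each, the worst-case settling time is a tower of exponentials of height $\Theta(2^n)$. Two engines with $K$ models each can need a tower of height $\Omega(K)$.**

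***Index Terms*—Quality of experience, bandit, shared feedback, identical-interest game**

## I. Introduction

The selection engine Aquaman [1] chooses a DNN for a mobile device by maximizing a UCB on the user's QoE. For apps with several DNNs, [1, Section IV-E] offers two designs. One treats each combination of models as a single "super-DNN". The other runs one engine per DNN and shares the user's rating among the engines. The regret theorem of [1] covers only the first design.

The parallel design is attractive because $n$ engines with $K$ models each maintain $nK$ arms instead of $K^n$. However, the ratings that an engine attributes to a model depend on what the other engines chose. Its confidence bounds are therefore invalid, and the standard UCB analysis [2] does not apply. *Do parallel engines that share a rating learn anything, and if so, when?*

The known evidence is negative: symmetric deterministic learners synchronize their experiments and can miss an equilibrium altogether [3], [4]. To our knowledge, no convergence theorem is available for independent UCB learners with a general common reward. We prove three results.

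- **Convergence.** If each engine draws its exploration constant once from an interval, however short, play almost surely settles on a combination that no single engine can improve. Under Gaussian noise, any pairwise distinct constants suffice.
- **Upper bound.** With high probability, the settling time is at most a tower whose height is linear in the number of combinations.
- **Lower bound.** This height is optimal up to a constant factor for engines with two models each, and towers already occur with two engines. The strongest comparable bound we know for a standard learning rule is the doubly exponential bound for fictitious play [5].

## II. Motivation for Detuning

**Identical engines.** Take two copies of one deterministic engine, each with models 1 and 2. They receive the same ratings and so always make the same choice, as observed in [3], [4]. Let the mean QoE be
$$h(a_1,a_2)=\tfrac23\mathbf 1\{a_1=1\}+\tfrac13\mathbf 1\{a_2=2\}.$$
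The optimum $(1,2)$ is never tried. The regret after $T$ rounds is at least $T/3$, although the QoE is additive.

**Detuned engines.** Different exploration constants break this symmetry. After that the engines are still deterministic and still driven by the same noise. We must rule out both persistent cycling and a return to synchronized exploration.

## III. Overview of the Argument

**One combination takes over.** An engine's second-largest index can rise only very slowly. Consider the best combination that keeps being played. If its QoE is clearly above every engine's second-largest index, all engines soon stay with it. Otherwise, the average rating has long been close to its QoE, so it already fills most rounds.

**Experiments separate.** Each rival model then has $O(\log t)$ ratings, which determine when it is next tried. These ratings can produce only polylogarithmically many such times, so two engines eventually never experiment together. Every unilateral change then receives an unbiased test.

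**Abandoned models return slowly.** A model dropped after about $s$ plays has a narrow confidence interval around an outdated mean. If it becomes useful again, it must wait exponentially long in $s$. Repeating this produces a tower.

## IV. Formulation, Algorithm, and Analysis

### A. Problem Formulation

Fix one device type. There are $n\ge2$ engines, and engine $i$ has models $1,\dots,K_i$, where $K_i\ge2$. An *arm* is a pair $(i,b)$ of an engine and one of its models. A *bundle* $a=(a_1,\dots,a_n)$ contains one model per engine. There are $M=\prod_iK_i$ bundles, and hence at most $M$ arms.

The mean QoE $h(a)\in[0,1]$ is arbitrary, except that it has no ties: distinct bundles differ in value by at least some $\delta>0$. Two bundles are *neighbors* if they differ in one coordinate. A *local optimum* is a bundle better than all its neighbors. It is a pure Nash equilibrium of the game with common payoff $h$.

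The $m$-th rating of bundle $z$ is $h(z)+\eta_{z,m}$. The variables $\eta_{z,m}$ are independent, centered and $\nu$-sub-Gaussian. We call $(\eta_{z,m})_{m\ge1}$ the *tape* of $z$. If $z_t$ is the bundle played in round $t$, the regret is
$$R_T=\sum_{t\le T}\Big(\max_a h(a)-h(z_t)\Big).$$

### B. Algorithm for Parallel DNN Selection

Let $N_{i,b}(t)$ be the number of plays of arm $(i,b)$ before round $t$, and let $\hat\mu_{i,b}(t)$ be the average rating in those plays. The arm's index is
$$U_{i,b}(t)=\hat\mu_{i,b}(t)+c_i\sqrt{\frac{\log t}{N_{i,b}(t)}},\tag{1}$$
or $+\infty$ if it has not been played. We call the second term the *bonus*.

> **Algorithm 1: Parallel UCB with shared feedback.** In each round $t$:
> 1. Every engine selects its model of largest index, breaking ties by smallest label.
> 2. The resulting bundle $z_t$ receives one rating.
> 3. Every engine records that rating for the model it selected.

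Each engine is the special case of Aquaman with a linear predictor on one-hot features, vanishing regularization, no delay, and exploration rate $c_i\sqrt{\log t}$.

We call the engines *detuned with parameter* $B\ge8$ if $M,1/\delta,\nu\le B$, all $c_i\in[1/B,B]$, and one of the following holds.

- **(D1)** The $c_i$ are drawn independently of each other and of the noise, with densities at most $B$.
- **(D2)** The $c_i$ are fixed, $|c_i-c_j|\ge1/B$ for $i\ne j$, and every $\eta_{z,m}$ has a density at most $B$.

Condition (D1) permits binary, ten-point and noiseless ratings. The engines do not need to know $B$.

### C. Theoretical Analysis

Play has *settled on $a$ by round $\tau$* if, for every $t\ge\tau$, the bundle $z_t$ is $a$ or a neighbor of $a$, and at most $\sqrt t$ earlier rounds used a bundle other than $a$. We write $\exp_J$ for the $J$-fold iterate of $\exp$.

**Theorem IV.1.** *Detuned engines almost surely settle on a (possibly random) local optimum $a$. With $\Delta_{i,b}=h(a)-h(b,a_{-i})$,*
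$$\frac{N_{i,b}(T)}{\log T}\to\frac{c_i^2}{\Delta_{i,b}^2}\qquad\text{for every } i \text{ and } b\ne a_i.$$
*In particular, if $h$ has a unique local optimum, then almost surely*
$$\frac{R_T}{\log T}\to\sum_{i=1}^n\sum_{b\ne a_i}\frac{c_i^2}{\Delta_{i,b}}.\tag{2}$$

The local optimum is unique whenever $h(a)=\phi(q_1(a_1),\dots,q_n(a_n))$ for some model scores $q_i$ and some $\phi$ that is nondecreasing in each argument. The sum in (2) has $\sum_i(K_i-1)$ terms, whereas a super-DNN engine explores $M-1$ inferior arms.

**Theorem IV.2.** *There is an absolute constant $C$ such that engines detuned with parameter $B$ settle on a local optimum by round $\exp_{2M}(B^C)$, with probability at least $1-1/B$.*

**Theorem IV.3.** *Let $C$ be a sufficiently large absolute constant. Consider either*

*(a) $n\ge9$ engines with two models each, and $J=2^{n-5}$; or*

*(b) two engines with $K\ge6$ models each, and $J=\lfloor(K-2)/4\rfloor$.*

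*There is a QoE function with a unique local optimum and gap $\delta\in[M^{-11},M^{-1}]$ that has the following property. Let $\nu=\delta^C$, let all $c_i\in[2\nu,3\nu]$, and let the engines be detuned with parameter $B=\delta^{-C-1}$. Then, with probability at least $1-1/M$,*
$$R_T\ge T/4\qquad\text{for all }T<\exp_J(1).$$

The hypotheses hold, for example, for $\mathcal N(0,\nu^2)$ noise and $c_i=(2+i/n)\nu$. In case (a) we have $J=M/32$. Thus, over instances with $B$ polynomial in $M$, the worst-case tower height is $\Theta(2^n)$. On the same instances, one super-DNN engine with $c=3\nu$ has expected regret $O(M\log T)$ [6, Theorem 2.1].

All three theorems are proved in the appendices.

### D. Practical Considerations

**Choice of design.** Detuning needs no communication and gives the correct limit for monotone QoE. When the DNNs interact in other ways, even a unique local optimum gives no usable finite-time guarantee. The two designs of [1] are therefore not interchangeable.

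**Scope.** Several device types are covered if each has its own table and round counter. We do not treat delayed ratings, tied QoE values, or neural predictors that generalize across devices. The limit (2) holds along almost every run and is not a claim about expected regret.

## V. Related Work

With a common reward, players who agree on an ordering of joint actions can simulate one centralized UCB learner [7]. Factored bandits [8] attain regret that is additive over factors, using a dedicated algorithm and a dominance assumption. Other rules reach equilibria through continued random experimentation [9], [10]. Li, Lai and Wang [11] study the same information structure as ours for gradient bandits. They prove stationarity in general and global rates under structural conditions. Theorem IV.1 concerns the ordinary UCB rule and assumes nothing about $h$ beyond the absence of ties.

Synchronization of UCB learners is studied in [3], [4]. Xiong, Chen and Gao [12] prove convergence of two Thompson samplers under a condition on the payoff matrices. Conjeaud [13] uses monotonicity of the second-largest value in greedy Q-learning, and Lemma 1 below is an analogue for UCB.

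Exponential lower bounds in identical-interest games are known for fictitious play [14] and follow-the-regularized-leader [5]. The doubly exponential bound in [5] places increasing payoffs along an induced path in the hypercube, and we borrow that idea for Theorem IV.3(a). These rules receive full payoff vectors. The exponentiation at each return of a model comes from UCB's logarithmic exploration.

## VI. Conclusion

Parallel UCB engines that share one rating reach a local optimum of any QoE function without ties, once their exploration constants are detuned. Reaching it can take a tower of exponentials, whose height we determined up to a constant factor for engines with two models. For two engines, the height lies between $\Omega(K)$ and $O(K^2)$. Closing this gap and allowing delayed ratings remain open.

## Appendix A: Four Lemmas

Let $r_i(t)$ be the second-largest index of engine $i$, counted with multiplicity. Given a reference bundle $a$, put $H=h(a)$ and $F(t)=\#\{s<t:z_s\ne a\}$. The arms $(i,a_i)$ are *incumbents*, and all other arms are *challengers*. We drop arm subscripts when they are clear. Throughout, the engines are detuned and $C_0$ is a large absolute constant.

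Let $\mathcal G(\zeta)$ be the event that $|\sum_{k\le m}\eta_{z,k}|\le(\zeta/M)m^{2/3}$ for all $z$ and $m$. The sub-Gaussian tail bound and $e^{-x}\le720/x^6$ give
$$\Pr(\mathcal G(\zeta)^c)\le2M\sum_{m\ge1} e^{-\zeta^2m^{1/3}/(2M^2\nu^2)}\le2\cdot10^5M(M\nu/\zeta)^{12}.\tag{3}$$
Let $\bar h$ be the average of $h(z_s)$ over an arm's past plays. The noise in those plays consists of initial segments of at most $M$ tapes. Hence, on $\mathcal G(\zeta)$,
$$|\hat\mu-\bar h|\le\zeta N^{-1/3}.\tag{4}$$

**Lemma 1.** *If all sample means are defined and at least $-1$ in rounds $s,\dots,t$, then*
$$1+r_i(t)\le(1+r_i(s))\sqrt{\log t/\log s}.$$

*Proof.* The normalized index
$$\frac{1+U}{\sqrt{\log t}}=\frac{1+\hat\mu}{\sqrt{\log t}}+\frac{c_i}{\sqrt N}$$
does not increase while an arm is idle. In each round, all arms of engine $i$ except one of largest index are idle. So the second-largest normalized index does not increase. ∎

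**Lemma 2.** *Let $\epsilon>0$, $\log s\ge1/\epsilon$ and $z_s=a$. Suppose that in round $s$ all sample means are defined and at least $-1$, and $r_i(s)\le H-4\epsilon$ for all $i$. Suppose also that, for every $m\ge1$, the next $m$ ratings of $a$, starting with that of round $s$, average at least $H-\epsilon$. Then $z_t=a$ for $s\le t\le s^{1+\epsilon}$.*

*Proof.* Assume that $a$ was played in rounds $s,\dots,t-1$. Fix $i$, and put $m=t-s$, $N=N_{i,a_i}(s)$, $r=r_i(s)$ and $x=\log(t/s)$. By (1),
$$(N+m)U_{i,a_i}(t)\ge Nr+m(H-\epsilon).$$
Since $N+m\le t$, this gives
$$U_{i,a_i}(t)\ge r+3\epsilon(1-e^{-x})\ge r+\frac{3\epsilon x}{1+x}.$$
Each challenger has been idle, so its index is at most
$$r+(1+r)\big(\sqrt{1+x/\log s}-1\big)\le r+x/\log s.$$
As $1+x\le2\epsilon\log s$, the incumbent wins strictly. ∎

**Lemma 3.** *Assume $\mathcal G(\zeta)$ with $\zeta\le B^3$. Let $t^*\ge B^{C_0}$ and $F(t^*)\le\delta t^*/9$. Suppose that every challenger has $\hat\mu\le H-7\delta/8$ in rounds $t^*,\dots,T$. Then in each such round $t$:*

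1. *$F(t)\le F(t^*)+5B^5\log t\le\delta t/8$;*
2. *every incumbent has $N\ge t/2$ and $|U-H|\le2F(t)/t+3B^3t^{-1/3}$;*
3. *a challenger played by engine $i$ has $N\le4c_i^2\delta^{-2}\log t$.*

*Proof.* We use induction on $t$. By item 3 for earlier rounds, each challenger has been played at most $1+4B^4\log t$ times since $t^*$. This gives item 1. An incumbent then has $N\ge t-1-F(t)\ge t/2$ and $|\bar h-H|\le F(t)/N$, so (1) and (4) give item 2. Its index is therefore at least $H-3\delta/8$. A challenger needs a bonus of at least $\delta/2$ to be played, which gives item 3. ∎

Conditions (D1) and (D2) enter only through the next lemma.

**Lemma 4.** *Fix $\kappa\in(0,1/4]$. With probability at least $1-1/(2B)$, the following holds for all $a$ and all $t$ with $\ell:=\lfloor\log t\rfloor\ge C_0(M\log B/\kappa)^2$. Suppose that in every round $u\in[t/2,t]$, all incumbents have $|U-H|\le u^{-\kappa}$ and all challengers played have $N\le\ell^2$. Then at most one engine plays a challenger in round $t$.*

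*Proof.* For a bundle $a$ and a vector $\mathbf m=(m_z)$ of nonnegative integers with sum $N\in[1,\ell^2]$, define
$$X_{\mathbf m}=N^{-1/2}\sum_z\sum_{k\le m_z}\big(h(a)-h(z)-\eta_{z,k}\big).$$
This variable depends only on the tapes. Put $\omega=e^{-\kappa\ell/2}$. For $i\ne j$, call $(a,i,j,\mathbf m,\mathbf m')$ a *coincidence* if $X_{\mathbf m}/c_i$ and $X_{\mathbf m'}/c_j$ are both at least 1 and differ by at most $\omega$. We first bound its probability.

Under (D1), condition on the tapes and on $c_j$. A coincidence confines $\log c_i$ to an interval of length $2\omega$, and so has probability at most $2B^2\omega$.

Under (D2), the difference $X_{\mathbf m}/c_i-X_{\mathbf m'}/c_j$ is affine in the noise. If $\mathbf m\ne\mathbf m'$, some noise variable appears in only one of the two terms. If $\mathbf m=\mathbf m'$, each variable that appears has coefficient $(1/c_j-1/c_i)/\sqrt N$. In both cases some coefficient has magnitude at least $B^{-3}/\ell$. Conditioning on the other variables bounds the probability by $2B^4\ell\omega$.

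The probability of any coincidence at any admissible $\ell$ is thus at most
$$\sum_\ell2B^7\ell(\ell^2+1)^{2M}e^{-\kappa\ell/2}\le\frac1{2B},$$
where we used $\kappa\ell\ge\sqrt{C_0\ell}\,M\log B$.

Now suppose that the hypotheses hold and engine $i$ plays a challenger in round $t$. It plays challengers in at most $M\ell^2$ rounds of $[t/2,t]$. It therefore last played its incumbent in a round $u\ge t-M\ell^2\ge t/2$.

The challenger that it plays in round $u+1$ has the same ratings in rounds $u$ and $u+1$. Let $\mathbf m$ count these ratings by bundle, so that $X_{\mathbf m}=\sqrt N(H-\hat\mu)$. The challenger's index is at most $H+u^{-\kappa}$ in round $u$ and at least $H-u^{-\kappa}$ in round $u+1$. By (1),
$$\Big|\frac{X_{\mathbf m}}{c_i}-\sqrt{\log t}\Big|\le B\ell u^{-\kappa}+\sqrt{\log t}-\sqrt{\log u}\le2B\ell e^{-\kappa\ell}+2M\ell^2e^{-\ell}\le\frac\omega2.$$
Two engines playing challengers in round $t$ would thus produce a coincidence. ∎

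## Appendix B: Proofs of Theorems IV.1 and IV.2

**Setup.** Put $\epsilon=\delta^2/64$, $\zeta=B^3$ and $m_0=\lceil(\zeta/\epsilon)^3\rceil$. Define
$$t_0=\lceil B^{C_1}\rceil,\qquad t_{k+1}=2^{t_k^6},\qquad W_k=[t_k,t_{k+1}).$$
In Steps 1–5, $o(1)$ denotes a quantity that becomes smaller than any required fixed power of $1/B$ when the absolute constant $C_1$ is large enough.

Assume the event of Lemma 4 with $\kappa=1/4$. Assume $\mathcal G(\zeta)$ for the original tapes, and also for the unused parts of the tapes at each of $t_1,\dots,t_{2M-1}$. Given the past, the unused variables remain independent and sub-Gaussian, so (3) applies to them. The total failure probability is at most $1/(2B)+4\cdot10^5B^{-10}\le1/B$. The rest of the argument is deterministic.

**Step 1: Every arm is explored.** Let $t\ge\sqrt{t_1}$. Consider the arm that engine $i$ played most often before $t$, and its last such play, in round $s$. Its count was then at least $\sqrt t$, so $s\ge\sqrt t$ and its index was at most 2. Every arm of the engine therefore had index at most 2 in round $s$. Since $\hat\mu\ge-\zeta$,
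$$N_{i,b}(t)\ge\frac{c_i^2\log s}{(2+\zeta)^2}\ge B^{-9}\log t.\tag{5}$$
By (4), every arm has $\hat\mu=\bar h+o(1)\ge-1$ from round $\sqrt{t_1}$ on.

**Step 2: Choice of a bundle.** Call a bundle *frequent* in $W_k$ if it is played there more than $m_0$ times. Every window has a frequent bundle. Let $H_k$ be the largest QoE of a bundle frequent in $W_k$.

Some $k\in[1,2M-1]$ satisfies $H_k\ge\max(H_{k-1},H_{k+1})$. Otherwise $H_0,\dots,H_{2M}$ would split into a strictly decreasing run followed by a strictly increasing run, each with at most $M$ terms. Fix such a $k$, and take as reference the bundle $a$ with $H=h(a)=H_k$.

Put $E=t_{k-1}+3Mm_0$. No bundle better than $a$ is frequent in $W_{k-1}$, $W_k$ or $W_{k+1}$. So every $t\le t_{k+2}$ satisfies
$$\#\{s<t:h(z_s)>H\}\le E.\tag{6}$$
If $t\ge t_k$ satisfies (6), then by (5) every challenger has
$$\hat\mu(t)\le H-\delta+2E/N+o(1)\le H-7\delta/8.\tag{7}$$

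**Step 3: The bundle takes over.** We find $t^*\in[t_k,t_{k+1}^2]$ with $F(t^*)\le\delta t^*/9$.

Let $\eta'_1,\eta'_2,\dots$ be the unused tape of $a$ at time $t_k$. The sum $\sum_{j\le m}(\eta'_j+\epsilon)$ is zero for $m=0$ and nonnegative for $m\ge m_0$. It therefore attains its minimum at some $m<m_0$. Let $s$ be the round of the $(m+1)$-st play of $a$ in $W_k$. By minimality, the rating condition of Lemma 2 holds at $s$.

If $r_i(s)\le H-4\epsilon$ for all $i$, Lemma 2 shows that $t^*=\lfloor s^{1+\epsilon}\rfloor$ works.

Otherwise, some engine has $r_i(s)>H-4\epsilon$. By Lemma 1, $r_i(u)\ge H-6\epsilon$ for all $u\in[s^{1-\epsilon},s]$. Any arm of this engine with $N(s)>s^{1-\epsilon}+1$ was last played in that interval, with index at least $H-6\epsilon$ and bonus $o(1)$. Such an arm has $\bar h(s)\ge H-6\epsilon-o(1)$. The engine's other arms account for $o(1)s$ rounds. Together with (6), this gives
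$$\delta F(s)-2E\le\sum_{u<s}\big(H-h(z_u)\big)\le(6\epsilon+o(1))s.$$
Hence $F(s)\le7\epsilon s/\delta\le\delta s/9$, and $t^*=s$ works.

**Step 4: Experiments separate.** Put $\tau=2t_{k+1}^5$, and let $t\ge\tau$ satisfy (6). Then (6) also holds in all earlier rounds, so by (7), Lemma 3 applies on $[t^*,t]$. In each round $u\in[t/2,t]$ it gives
$$F(u)\le u^{2/5}+5B^5\log u\le\sqrt u.$$
It also shows that incumbents have $|U-H|\le u^{-1/4}$, and that challengers played have $N\le4B^4\log t\le\lfloor\log t\rfloor^2$. By Lemma 4, $z_t$ is $a$ or a neighbor of $a$.

**Step 5: The bundle is a local optimum and persists.** By (5), every challenger $(i,b)$ has
$$N_{i,b}(t_{k+2})\ge B^{-9}t_{k+1}^6\log2>\tau+m_0.$$
It is thus played more than $m_0$ times in $[\tau,t_{k+2})$. By Step 4, each of these plays uses the bundle $(b,a_{-i})$. That bundle is frequent in $W_{k+1}$, so its QoE is at most $H_{k+1}\le H$. As there are no ties, $a$ is a local optimum.

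If (6) holds at some $t\ge\tau$, Step 4 now gives $h(z_t)\le H$, so (6) holds at $t+1$. Step 4 therefore applies forever, and play has settled on $a$ by round $\tau$. Since $t_{j+1}^7\le\exp(t_j^7)$ for every $j$,
$$\tau\le t_{2M}^7\le\exp_{2M}(t_0^7).$$
This proves Theorem IV.2. ∎

**Step 6: The limit.** Stay on the same event and let $T\to\infty$. Each incumbent's index tends to $H$. By (4), (5) and settling, each challenger's sample mean tends to $H-\Delta_{i,b}$.

Comparing the two indices at the challenger's last play before $T$ gives
$$\limsup N_{i,b}(T)/\log T\le c_i^2/\Delta_{i,b}^2.$$
Comparing them in a round of $[T/2,T]$ in which $a$ is played gives the matching lower limit. After round $\tau$, each play of $(i,b)$ loses exactly $\Delta_{i,b}$ relative to $a$, which yields (2).

Engines detuned with parameter $B$ are also detuned with every larger parameter. These conclusions therefore have probability one, which proves Theorem IV.1. ∎

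## Appendix C: Proof of Theorem IV.3

### A. Dynamics at Low Noise

Let every engine have $K$ models, let $\delta\le1/M$, and take $\nu,c_i,B$ as in the theorem. The first $K$ rounds play the diagonal bundles $(b,\dots,b)$. Let $p_0$ be the best of them, and put $s_0=K+1$. Let $s_{k+1}$ be the first round in which a bundle better than $p_k$ is played, and call that bundle $p_{k+1}$. If there is no such round, the sequence stops and $s_{k+1}=\infty$. The *phase* of $p_k$ is $(s_k,s_{k+1}]$. Put $T_0=\exp(\delta^2/(16\nu^2))$.

**Lemma 5.** *With probability at least $1-\delta$, we have $s_1>T_0$, and the following hold for every $k$. In each round $t$ of the phase of $p_k$ with $z_t\ne p_k$, taking $p_k$ as reference:*

1. *exactly one engine plays a challenger, and that arm has $N\le\frac12\log t$;*
2. *every incumbent has $N\ge t/2$ and $|U-H|\le\delta$;*
3. *$r_i(t)\le H+\delta/4$ for all $i$.*

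*Proof.* Put $\epsilon=\delta/8$. Assume $\mathcal G(\epsilon)$ and the event of Lemma 4 with $\kappa=\epsilon/4$. For large $C$, the failure probability is at most $\delta$. Also $\log T_0=\delta^{2-2C}/16$, while $\log B\le(C+1)/\delta$. So the size requirements of Lemmas 2–4 hold from round $T_0/2$ on.

We show inductively that $p_k$ is played throughout $[s_k,T_k]$ for some $T_k\ge\max(T_0,s_k^{1+\epsilon})$. No bundle better than $p_k$ is played before $s_{k+1}$. By (4), its challengers have $\hat\mu\le H-7\delta/8$ throughout $[s_k,s_{k+1}]$.

For $k=0$, the incumbents have $\hat\mu\ge H-\delta/8$ as long as $p_0$ is played. Up to round $T_0$, every bonus is at most $3\delta/4$. This proves the base case.

Given the claim for $k$, put $t^*=\lceil T_k/2\rceil$. Then $F(t^*)\le s_k\le2(t^*)^{1-\epsilon/2}$, so Lemma 3 applies on $[t^*,s_{k+1}]$. In each round $u$ of this interval, incumbents have $N\ge u/2$ and $|U-H|\le u^{-\kappa}\le\epsilon$, and challengers played have $N\le\frac12\log u$.

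A round $t$ as in the statement exceeds $T_k$, so these bounds and Lemma 4 give items 1 and 2. Some round $u\in[t/2,t]$ plays $p_k$, and in it $r_i(u)\le H+\epsilon$. Lemma 1 gives $r_i(t)\le H+2\epsilon$, which is item 3.

At $t=s_{k+1}$, item 3 implies $r_i(t)\le h(p_{k+1})-4\epsilon$. The tape of $p_{k+1}$ is still unused, so $\mathcal G(\epsilon)$ supplies the rating condition of Lemma 2. That lemma completes the induction with $T_{k+1}=s_{k+1}^{1+\epsilon}$. ∎

We work on this event from now on. By item 1, consecutive bundles $p_k$ are neighbors, so each step drops one arm and adopts another. Suppose an arm is dropped in round $s_j$ and adopted again in round $s_{j'}$. Items 2 and 1 give $s_j/2\le N\le\frac12\log s_{j'}$, and hence
$$s_{j'}\ge e^{s_j}.\tag{8}$$

### B. Engines With Two Models

Abbott and Katchalski [15] proved that, for $d\ge8$, the $d$-dimensional hypercube has an induced cycle of length at least $77\cdot2^{d-8}$. Take such a cycle in $\{1,2\}^{n-1}$. By symmetry, we may assume that it contains $(1,\dots,1)$. Walking from there in a suitable direction gives an induced path $\pi_0,\dots,\pi_{2J}$ that avoids $(2,\dots,2)$.

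Add an $n$-th coordinate that starts at 1 and flips, as a separate step, after each arrival at $\pi_2,\pi_4,\dots,\pi_{2J}$. The resulting path is induced, because two of its segments with the same last coordinate use indices of $\pi$ that differ by at least 2. Its first bundle is its only diagonal bundle.

Put $\delta=1/(4M)$. Give the successive path bundles the values $\frac12,\frac12+\delta,\frac12+2\delta,\dots$, except that the last has value 1. Give the other bundles distinct multiples of $\delta$ in $[0,\frac14)$, with larger values for those closer to the path. The last bundle is the unique local optimum, and all others have value at most $3/4$.

The only better neighbor of a path bundle is its successor, so the $p_k$ follow the path. The first flip occurs after round $T_0\ge e$. By (8), each later flip exponentiates the time. The optimum, which is reached at the $J$-th flip, is not played before round $\exp_J(1)$. This proves (a).

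### C. Two Engines

**Construction.** Write $\rho$ for models of engine 1 and $\sigma$ for models of engine 2. The path begins with $(\rho'_0,\sigma'_0),(\rho_0,\sigma'_0)$. For $g=1,\dots,J$, it continues with
$$(\rho_{g-1},\sigma_g),\quad(\rho_g,\sigma_g),\quad(\rho'_g,\sigma_g),\quad(\rho'_g,\sigma'_g),\quad(\rho_g,\sigma'_g).$$
Set $\rho'_0=\sigma'_0=1$, and give the other $4J+1$ symbols pairwise distinct labels in $\{2,\dots,K\}$. In its diagonal bundle, each of these symbols is paired with a model that the path never uses.

Rank the arms $\sigma_1,\rho_1,\rho'_1,\sigma'_1,\sigma_2,\dots$ as $q=1,\dots,4J$. Put
$$\theta=K^{-10},\qquad w=\theta^2,\qquad\delta=w/M,\qquad v_q=\tfrac12-(K-q)\theta.$$
Give the path the values $\frac12,\frac12+\theta,\frac12+2\theta,\dots$, except that the last bundle has value 1. An off-path bundle has value $v_q$ if $q$ is the largest rank among its arms, and value 0 if neither arm is ranked. To remove ties, add distinct multiples of $\delta$ in $[0,w)$ to the off-path values.

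An off-path bundle that shares a model with the path has a better neighbor on the path. Any other off-path bundle improves by switching to $\sigma_1$. So the last bundle is the unique local optimum, and all others have value at most $3/4$.

Block $g$ drops $\rho_g$ and adopts it again. By (8), it suffices to show that the $p_k$ follow the path. The path has shortcuts, and we must show that none is taken.

Call the bundles $(\rho'_g,\sigma'_g)$ *corners*, and call a ranked arm *waiting* until it is first adopted. A corner's only better neighbor is its successor. At any other nonfinal path bundle, every better neighbor uses a waiting arm, and the successor uses the waiting arm of least rank. The following claim is therefore enough.

*Claim: outside the phases of corners, only the waiting arm of least rank can be played among the waiting arms.*

We argue by induction over the rounds after the first $K$. Assume the claim so far. Then the $p_k$ have followed the path, and arms still waiting have been played only initially or in phases of corners. All their ratings came from off-path bundles in which they had the largest rank. Thus each waiting arm has always satisfied $|\hat\mu_q-v_q|\le2w$.

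**Bonuses on leaving a corner.** Let $s$ be the last round of the latest corner phase, and let $H_*$ be that corner's value. Let $\beta_q$ and $N_q$ be the bonus and count of a waiting arm in round $s$. We show that
$$|\beta_q-(H_*-v_q)|\le4w.\tag{9}$$

The arm is not played in round $s$. Item 3 of Lemma 5 therefore gives $\beta_q\le H_*-v_q+3w\le3K\theta$.

In round $s_1$, the arm $\rho_0$ had mean at most $2w$ and index at least $\frac12-w$. Since $c_2\ge\frac23c_1$, it follows that $c_i\sqrt{\log s}\ge1/4$ for both engines. Consequently
$$N_q=\frac{c_i^2\log s}{\beta_q^2}\ge\max\{(12K\theta)^{-2},\ \nu^2\log s\}.$$

This forces the arm to have been played during the latest corner phase. For the first corner, it is enough that $N_q>1$. For corner $g\ge1$, let $s'>T_0$ be the round in which $\rho_g$ was dropped. By item 1 and the induction hypothesis, the arm entered the corner phase with count at most $1+\log s'$. By (8), however, $N_q\ge\nu^2s'>1+\log s'$.

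At its last play, the arm thus had index at least $H_*-w$, and bonus at least $H_*-v_q-3w$. Hence
$$\beta_q\ge(1-1/N_q)(H_*-v_q-3w)\ge H_*-v_q-3w-432K^3\theta^3.$$
Since $432K^3\theta^3\le w$, this proves (9).

**Order of adoption.** Let $t>s$ be the current round, outside the phases of corners, and put $x=\sqrt{\log t/\log s}$. Arms still waiting have been idle since round $s$, so (9) gives
$$\big|U_q(t)-H_*-(x-1)(H_*-v_q)\big|\le6wx.\tag{10}$$

Suppose that a waiting arm $q'$ is played while some $q<q'$ is also waiting. The current path bundle has value $H\ge H_*+\theta$, and item 2 gives $U_{q'}\ge H-w$. Since $H_*-v_{q'}\le3K\theta$, inequality (10) forces $x-1\ge1/(4K)$. Then $x\le5K(x-1)$, and (10) gives
$$U_q-U_{q'}\ge(x-1)\theta-12wx\ge(x-1)(\theta-60Kw)>2w.$$
So $U_q$ exceeds $U_{q'}$. It also exceeds $H+w$, and hence the index of its own engine's incumbent.

If $q$ and $q'$ belong to the same engine, then $q'$ is not played. If they belong to different engines, then both engines play challengers, contrary to item 1. This proves the claim and completes the proof of (b). ∎
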